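# Probabilistic Compositional Models: a short solution of the equivalence problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The structure of a compositional model is a sequence of sets of variables, and it induces a system of conditional independencies. By a theorem of Kratochvíl, four conditions on two structures over the same finite set of variables are equivalent: they induce the same independencies, they have the same non-trivial sets, they have the same formal ratio, and they are linked by elementary operations. This paper gives a short, self-contained proof of the whole theorem. It rests on a rule for reading independencies from the non-trivial sets alone, and on an induction that removes one variable at a time.

**Keywords:** compositional model, conditional independence, persegram, non-trivial set, formal ratio, equivalence problem

## 1. Introduction

A probability distribution of many variables becomes manageable when it can be built from small pieces. In a *compositional model* [5], [6] the pieces are low-dimensional distributions, taken in a fixed order. Their sets of variables form the *structure* of the model, and the structure alone forces certain conditional independencies. The *equivalence problem* asks when two structures over the same variables force the same ones.

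Kratochvíl [9, Theorem 5.3] gave three answers, in terms of non-trivial sets, formal ratios and elementary operations. His proof imports the invariance of non-trivial sets from an earlier paper [8]. It treats the converse by an induction on trails, and recovers the formal ratio by Möbius inversion. To find the elementary operations, it passes to reduced structures and rearranges them with two families of cyclic permutations.

One could also approach the theorem through Bayesian networks, which have the same representational power [10]. Their equivalence problem was solved by Verma and Pearl [12] and Chickering [1], and Kočka, Bouckaert and Studený [7] give a concise treatment. Besides those results, this route needs a translation of trails into d-separation and of arrow reversals into operations on structures.

The proof given here uses only the definitions, and it has two main steps. First, we replace a trail by a chain of non-trivial sets and observe that a shortest chain satisfies a condition that does not mention the order of the columns (Lemma 4.2). This gives both directions of the characterization by non-trivial sets. Second, we push a single variable to the end of a structure, looking only at two adjacent columns at a time (Lemma 5.1). This gives the elementary operations, and with them the equality of formal ratios. Reduced structures, cyclic permutations and Möbius inversion are not needed.

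Several ideas are borrowed. Minimal connecting objects are used in both [7] and [9]. The induction on a terminal variable follows [7, Lemma 4.2]. Lemma 4.3 is the counterpart for structures of a result of Hu and Evans on ancestral graphs [3, Proposition 3.3]. Two short computations from [9] are credited and proved where they occur.

## 2. Basic concepts

Let $N$ be a finite non-empty set of variables. A *structure over $N$* is a sequence $\mathcal P=(K_1,\dots,K_n)$ of sets, called *columns*, whose union is $N$. It does not matter whether empty columns are admitted, since our constructions introduce none.

Each column is divided into its *$S$-part* and its *$R$-part*,

$$S_i=K_i\cap(K_1\cup\dots\cup K_{i-1}),\qquad R_i=K_i\setminus S_i .$$

The $i$-th column *introduces* the variables of $R_i$. It is a *trivial column* if $R_i=\emptyset$.

The *level* $h(x)$ of a variable $x$ is the index of the column that introduces it. For non-empty $U\subseteq N$ we put $h(U)=\max_{x\in U}h(x)$.

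## 3. Compositional model

When the composition of distributions $\pi_1(K_1),\dots,\pi_n(K_n)$ is defined, it equals $\prod_i\pi_i(R_i\mid S_i)$. Jiroušek [4] showed how to read independencies of such a distribution from $(K_1,\dots,K_n)$. We need only the combinatorial rule, in the form used in [9].

### 3.1. Persegram and Z-avoiding trails

The *persegram* of $\mathcal P$ has a *marker* $[i,x]$ in column $i$ and row $x$ whenever $x\in K_i$. This is a *box-marker* if $h(x)=i$. Two distinct markers form a *horizontal connection* if they share a row, and a *vertical connection* if they share a column.

**Definition 3.1.** Let $Z\subseteq N$ and let $u,v\in N\setminus Z$ be distinct. A *$Z$-avoiding trail* from $u$ to $v$ is a sequence of markers, starting in row $u$ and ending in row $v$, such that

1. any two consecutive markers form a connection;
2. every vertical connection contains a box-marker;
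3. every horizontal connection lies in a row outside $Z$;
4. the two kinds of connection alternate, except that two (but never three) vertical connections may follow each other if they meet in a box-marker of a variable of $Z$.

A trail may visit a marker more than once.

### 3.2. Structural independencies

Let $U,V,Z\subseteq N$ be disjoint, with $U,V\neq\emptyset$. The *structural independence* $U\perp\!\!\!\perp V\mid Z\,[\mathcal P]$ holds if no $Z$-avoiding trail leads from a variable of $U$ to a variable of $V$. These statements are thus determined by those in which $U$ and $V$ are singletons.

## 4. Equivalence problem

Two structures over $N$ are *equivalent* if their structural independencies coincide.

### 4.1. Invariants

#### 4.1.1. Non-trivial sets

A set $U\subseteq N$ is *non-trivial* in $\mathcal P$ if $U\subseteq K_i$ and $U\cap R_i\ne\emptyset$ for some $i$. Otherwise it is *trivial*. We write $\mathcal N(\mathcal P)$ for the family of non-trivial sets. It contains every non-trivial column, and it does not contain $\emptyset$. The index $i$ in the definition can only be $h(U)$, so for non-empty $U$

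$$U\in\mathcal N(\mathcal P)\iff U\subseteq K_{h(U)}. \tag{4.1}$$

**Definition 4.1.** Let $Z\subseteq N$ and let $u,v\in N\setminus Z$ be distinct. A *$Z$-chain* from $u$ to $v$ is a sequence

$$u=x_0,\ U_1,\ x_1,\ \dots,\ U_m,\ x_m=v$$

such that $U_j\in\mathcal N(\mathcal P)$ and $U_j\setminus Z=\{x_{j-1},x_j\}$ for $1\le j\le m$. The variables $x_j$ need not be distinct. The chain is

- *open* if $h(x_j)<h(U_j\cup U_{j+1})$ for $0<j<m$;
- *tight* if $U_j\cup U_{j+1}\notin\mathcal N(\mathcal P)$ for $0<j<m$.

Tight chains depend on $\mathcal P$ only through $\mathcal N(\mathcal P)$. In any chain,

$$U_j\cup U_{j+1}\notin\mathcal N(\mathcal P)\ \Longrightarrow\ h(U_j)\neq h(U_{j+1})\ \Longrightarrow\ h(x_j)<h(U_j\cup U_{j+1}). \tag{4.2}$$

The first implication follows from (4.1), and the second from $x_j\in U_j\cap U_{j+1}$.

**Lemma 4.2.** *For $Z\subseteq N$ and distinct $u,v\in N\setminus Z$, the following are equivalent:*

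(i) *there is a $Z$-avoiding trail from $u$ to $v$;*

(ii) *there is an open $Z$-chain from $u$ to $v$;*

(iii) *there is a tight $Z$-chain from $u$ to $v$.*

*Proof.* (iii) ⇒ (ii) is (4.2).

(i) ⇒ (ii). Cut the trail at its horizontal connections, and discard any one-marker piece at either end. Each remaining piece consists of one or two vertical connections. Its end markers lie in rows outside $Z$, and its middle marker, if any, lies in a row of $Z$. The $j$-th piece contains a box-marker, so its variables form a non-trivial set $U_j$, and it lies in column $h(U_j)$. These sets form a $Z$-chain. Consecutive pieces lie in different columns, so the chain is open by (4.2).

For the remaining implications, take an open chain with $m$ as small as possible.

(ii) ⇒ (iii). Suppose that some $V=U_j\cup U_{j+1}$ is non-trivial, and put

$$V'=(V\cap Z)\cup\{x_{j-1},x_{j+1}\}.$$

Then $V\setminus\{x_j\}\subseteq V'\subseteq V$. Since $h(x_j)<h(V)$, we have $h(V')=h(V)$, and $V'$ is non-trivial by (4.1). Replace $U_j,x_j,U_{j+1}$ by $V'$. The chain stays open, because $h(V')$ is at least $h(U_j)$ and at least $h(U_{j+1})$. This contradicts minimality, so the chain is tight.

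(ii) ⇒ (i). Put $c_j=h(U_j)$ and choose $w_j\in U_j$ of level $c_j$, so that $[c_j,w_j]$ is a box-marker. Define the $j$-th piece to be

$$[c_j,x_{j-1}],\ [c_j,w_j],\ [c_j,x_j]\quad\text{if } w_j\in Z,\qquad\qquad [c_j,x_{j-1}],\ [c_j,x_j]\quad\text{if } w_j\in\{x_{j-1},x_j\}.$$

In the second case the two markers are distinct. Otherwise $x_{j-1}=x_j$ and $h(x_j)=h(U_j)$, so openness gives $h(x_j)<h(U_{j+1})$ if $j<m$. Deleting $U_j,x_j$ would then leave a shorter open chain (note that $m>1$, as $u\neq v$).

The chain is tight, so $c_j\ne c_{j+1}$ by (4.2). Consecutive pieces are therefore joined by horizontal connections in the rows $x_j\notin Z$, and together they form a $Z$-avoiding trail. □

The same lemma lets us recover the non-trivial sets from the independencies.

**Lemma 4.3.** *A non-empty set $U\subseteq N$ is trivial in $\mathcal P$ if and only if there are distinct $u,v$ and a set $Z\subseteq N$ with $U\setminus Z=\{u,v\}$ and $u\perp\!\!\!\perp v\mid Z\,[\mathcal P]$.*

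*Proof.* If $U$ is non-trivial and $U\setminus Z=\{u,v\}$, then $u,U,v$ is an open $Z$-chain. So the independence fails by Lemma 4.2.

Let $U$ be trivial and put $i=h(U)$. Choose $u\in U$ of level $i$ and, by (4.1), $v\in U\setminus K_i$. Put

$$Z=(K_1\cup\dots\cup K_i)\setminus\{u,v\},$$

so that $U\setminus Z=\{u,v\}$. Suppose there is an open $Z$-chain from $u$ to $v$. By openness, a variable of greatest level in $U_1\cup\dots\cup U_m$ is none of $x_1,\dots,x_{m-1}$, so it lies in $Z\cup\{u,v\}$. Hence all variables of the chain have level at most $i$, and every $x_j$ is $u$ or $v$. Some $U_j$ therefore contains both $u$ and $v$. Its level is $i$, so $v\in K_i$ by (4.1), a contradiction. Lemma 4.2 now gives $u\perp\!\!\!\perp v\mid Z\,[\mathcal P]$. □

**Remark 4.4.** It matters that tightness concerns whole sets. The proof of [9, Lemma 4.3] asserts that, on a trail with the fewest vertical connections, the two neighbours of an inner variable outside $Z$ form a trivial pair. This can fail. Take

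$$\mathcal P=(\{u\},\{y\},\{u,y,z\},\{v\},\{v,y,z,z'\}),\qquad Z=\{z,z'\}.$$

Every such trail from $u$ to $v$ visits the rows $u,z,y,z',v$ in this order, yet $\{z,z'\}$ is non-trivial. The corresponding chain $u,\{u,z,y\},y,\{y,z',v\},v$ is tight, as Lemma 4.2 requires.

#### 4.1.2. Formal ratio

The *formal ratio* $\mathcal F(\mathcal P)$ is what remains of

$$\frac{K_1*\dots*K_n}{S_1*\dots*S_n}$$

after equal sets above and below the line are cancelled in pairs. The order of the factors is ignored.

**Lemma 4.5.** *$\mathcal F(\mathcal P)$ determines $\mathcal N(\mathcal P)$.*

*Proof.* Since $S_i\subseteq K_i$, the difference

$$|\{i:U\subseteq K_i\}|-|\{i:U\subseteq S_i\}|$$

counts the indices $i$ with $U\subseteq K_i$ and $U\cap R_i\ne\emptyset$. It is positive exactly when $U$ is non-trivial, and cancellation does not change it. □

This count is taken from [9, (4.1)]. It corresponds to the passage from standard to characteristic imsets [2].

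### 4.2. Elementary operations

There are four *elementary operations*. A *simple reduction* deletes a trivial column, and a *simple extension* inserts one. An exchange of the adjacent columns $K_{k-1},K_k$ is

- a *constant transposition* if $R_{k-1}\cap S_k=\emptyset$;
- a *box transposition* if $S_k\setminus R_{k-1}=S_{k-1}$.

Write $A=K_{k-1}$, $B=K_k$ and $W=K_1\cup\dots\cup K_{k-2}$. Then $R_{k-1}\cap S_k=(A\cap B)\setminus W$ and $S_k\setminus R_{k-1}=B\cap W$. The two conditions therefore read

$$\text{constant: } A\cap B\subseteq W,\qquad\qquad\text{box: } A\cap W=B\cap W. \tag{4.3}$$

We write $\mathcal P\sim\mathcal Q$ if a finite, possibly empty, sequence of elementary operations turns $\mathcal P$ into $\mathcal Q$. Both conditions in (4.3) are symmetric in $A$ and $B$, so $\sim$ is an equivalence relation.

**Lemma 4.6.** *If $\mathcal P\sim\mathcal Q$, then $\mathcal F(\mathcal P)=\mathcal F(\mathcal Q)$.*

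*Proof.* No operation changes the $S$-part of a column that is not involved in it. A trivial column cancels against its own $S$-part. For a transposition, the $S$-parts in the two positions are

$$\begin{aligned}&A\cap W,\quad (B\cap W)\cup(A\cap B)&&\text{before the exchange,}\\ &B\cap W,\quad (A\cap W)\cup(A\cap B)&&\text{after it.}\end{aligned}$$

Under either condition in (4.3), these pairs agree up to order. □

**Lemma 4.7.** *Let $B$ be a column and $W$ the union of the columns before it. If $B\cap W\subseteq A\subseteq B$, then*

$$(\dots,B,\dots)\sim(\dots,A,B,\dots).$$

*Proof.* Insert $A$ just after $B$, where it is trivial. Since $A\cap W=B\cap W$, exchanging the two is a box transposition. □

This pair of operations occurs in the proof of [9, Lemma 4.22], where it shortens a structure. We use it in both directions, much as components of a chain graph are merged and split in [11].

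## 5. Solution of the equivalence problem

The next lemma moves one variable to the end of a structure. We write $(\mathcal P',L)$ for the structure $\mathcal P'$ followed by the column $L$.

**Lemma 5.1.** *Let $\mathcal P$ be a structure over $N$, where $|N|\ge2$, and let $x\in L\subseteq N$. Suppose that*

$$U\in\mathcal N(\mathcal P)\iff U\subseteq L\qquad\text{whenever } x\in U\subseteq N. \tag{5.1}$$

*Then $\mathcal P\sim(\mathcal P',L)$ for some structure $\mathcal P'$ over $N\setminus\{x\}$.*

*Proof.* By Lemmas 4.6 and 4.5, elementary operations preserve (5.1). Let $A$ be the column that introduces $x$. It is non-trivial, so $A\subseteq L$. We use induction on the number of columns after $A$.

We may assume that $A$ introduces only $x$. Otherwise, insert $A\setminus\{x\}$ just before $A$ by Lemma 4.7, which does not change the columns after $A$.

Suppose $A$ is the last column. The set $L$ is non-trivial and contains $x$, so $L\subseteq A$ by (4.1). Thus $A=L$, and the structure has the required form.

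Otherwise, let $A=K_i$, $B=K_{i+1}$ and $W=K_1\cup\dots\cup K_{i-1}$. One of the following cases applies.

I. *$B$ is a trivial column.* Delete it.

II. *$x\notin B$.* Then $A\cap B\subseteq A\setminus\{x\}\subseteq W$. Exchange $A$ and $B$ by a constant transposition.

III. *$B$ is a non-trivial column and $x\in B$.* Then $B\subseteq L$ by (5.1). Hence $(B\cap W)\cup\{x\}$ and $A\cup B$ are subsets of $L$ containing $x$, and so both are non-trivial. Their levels are $i$ and $i+1$, respectively, so (4.1) gives $B\cap W\subseteq A\subseteq B$. Delete $A$ by Lemma 4.7. Now $B$ introduces $x$.

In each case fewer columns follow the one that introduces $x$, and the induction hypothesis applies. □

**Theorem 5.2** (Kratochvíl [9, Theorem 5.3]). *For two structures $\mathcal P$ and $\mathcal Q$ over the same set $N$, the following are equivalent:*

(1) *$\mathcal P$ and $\mathcal Q$ are equivalent;*

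(2) *$\mathcal N(\mathcal P)=\mathcal N(\mathcal Q)$;*

(3) *$\mathcal F(\mathcal P)=\mathcal F(\mathcal Q)$;*

(4) *$\mathcal P$ can be turned into $\mathcal Q$ by a finite sequence of simple reductions, simple extensions, constant transpositions and box transpositions.*

*Proof.* Lemma 4.3 gives (1) ⇒ (2). The equivalence of (i) and (iii) in Lemma 4.2 gives (2) ⇒ (1). Lemmas 4.6 and 4.5 give (4) ⇒ (3) ⇒ (2).

We prove (2) ⇒ (4) by induction on $|N|$. If $|N|=1$, deleting trivial columns turns both structures into $(N)$.

Let $|N|\ge2$. Choose a variable $x$ of greatest level in $\mathcal Q$, and let $L$ be the column of $\mathcal Q$ that introduces it. In $\mathcal Q$, every set containing $x$ has the same level as $x$. So $\mathcal Q$ satisfies (5.1) by (4.1), and $\mathcal P$ satisfies it by (2). Lemma 5.1 yields

$$\mathcal P\sim(\mathcal P',L),\qquad \mathcal Q\sim(\mathcal Q',L),$$

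with $\mathcal P'$ and $\mathcal Q'$ over $N\setminus\{x\}$. In both, the last column introduces only $x$. Since $\sim$ preserves non-trivial sets,

$$\mathcal N(\mathcal P')=\{U\in\mathcal N(\mathcal P):x\notin U\}=\{U\in\mathcal N(\mathcal Q):x\notin U\}=\mathcal N(\mathcal Q').$$

By induction, $\mathcal P'\sim\mathcal Q'$. Whether an operation is elementary does not depend on later columns, so $(\mathcal P',L)\sim(\mathcal Q',L)$. Hence $\mathcal P\sim\mathcal Q$. □

**Example 5.3.** Let $\mathcal P=(\{u,v\},\{v,w\})$ and $\mathcal Q=(\{v,w\},\{u,v\})$, so that $x=u$ and $L=\{u,v\}$. Then

$$\mathcal P\sim(\{v\},\{u,v\},\{v,w\})\sim(\{v\},\{v,w\},\{u,v\})\sim\mathcal Q .$$

The first step makes $u$ the only new variable of its column, and the second is case II. The third is case III for the variable $v$, applied to the first two columns.

**Remark 5.4.** The proof is constructive. Suppose that all trivial columns are deleted first. No step of Lemma 5.1 then leaves a trivial column behind, so between steps a structure over $k$ variables has at most $k$ columns. The lemma thus uses at most $4(k-1)+2$ operations. Summing over $k=2,\dots,|N|$ for both structures shows that equivalent structures of lengths $p$ and $q$ are linked by at most $p+q+4|N|^2$ elementary operations.

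## Conclusions

We have derived all three characterizations of equivalence for structures over a common set of variables directly from the definitions. Two lemmas carry the argument. Lemma 4.2 expresses structural independence through non-trivial sets alone, and Lemma 5.1 uses these sets to split off one variable.

The longer argument of [9] also shows that equivalent *reduced* structures, those in whose ratio nothing cancels, are linked by transpositions alone. That refinement is not part of the theorem, and it is not reproved here.
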